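# Learning Mixtures of Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A determinantal point process (DPP) is a distribution on the subsets of $n$ items whose inclusion probabilities are the principal minors of a kernel matrix. A mixture of $k$ DPPs models diverse subsets chosen by a heterogeneous population. The learning problem is to recover the $k$ kernels and their weights from unlabeled samples. In the worst case the parameters are not identifiable, and even density estimation is as hard as learning decision trees.

We solve the problem in the smoothed analysis setting. For every constant $c$, we learn a mixture of up to $n^c$ DPPs with randomly perturbed kernels in polynomial time and from polynomially many samples. The perturbation may be inverse polynomially small, and no separation is assumed. To our knowledge, no such guarantee was known even for two components. We also show that the degree of the polynomial must grow with $c$.

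The items remain dependent given the component, so the usual reduction to tensor decomposition is unavailable. We instead find statistics that behave as if they were conditionally independent of the remaining items. The analysis rests on a resampling argument, which reduces the conditioning of large structured random matrices to local interpolation problems.

## 1 Introduction

Determinantal point processes were introduced by Macchi (1975) as a model of fermions. In machine learning they are a standard model of diversity, with applications to summarization, search and recommendation (Kulesza and Taskar, 2012). A DPP with kernel $K$ is a random set $Y\subseteq[n]$ such that $\Pr[A\subseteq Y]=\det K_A$ for every $A$.

A single DPP with a symmetric kernel makes every pair of items negatively correlated. Mixtures remove this restriction and keep inference tractable. Kulesza and Taskar (2011) learn the weights of a mixture of fixed-size DPPs whose kernels are given. Gartrell et al. (2016) also fit the kernels, by Markov chain Monte Carlo, and report substantially better predictions than with one DPP. Matsuoka et al. (2021) study the expressive power of mixtures.

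Provable recovery of kernels has so far concerned a single DPP. Rising et al. (2015) reconstruct a symmetric matrix from its exact principal minors, and Aravind et al. (2026) treat general matrices with black-box access. Urschel et al. (2017) learn a kernel from samples by the method of moments. Maximum likelihood estimation is NP-hard (Grigorescu et al., 2022). The reconstruction algorithms need the minors of one matrix, whereas a mixture reveals only weighted sums of the minors of $k$ matrices.

Some assumption is needed. Diagonal kernels give product distributions, whose mixtures need not be identifiable. Learning such mixtures for superconstant $k$ is as hard as learning decision trees (Feldman et al., 2008), and there are superpolynomial statistical query lower bounds (Chen and Moitra, 2019).

Smoothed analysis (Spielman and Teng, 2004) has overcome similar barriers for other mixtures. Bhaskara et al. (2014) handle polynomially many components when the coordinates form groups that are independent given the component. In a perturbed DPP, however, every two items are dependent. For Gaussians with general covariances, Ge et al. (2015) learn $O(\sqrt n)$ smoothed components. Garg et al. (2020) and Bafna et al. (2022) allow more components for non-degenerate and for random parameters, respectively. These algorithms use the fact that centered Gaussian moments are powers of a quadratic form, which fails for principal minors.

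**Question:** *Can a smoothed mixture of DPPs with unknown kernels be learned in time polynomial in both the number of items and the number of components?*

**Our Results.** The answer is yes, for any polynomial number of components.

**Theorem 1.1** (informal statement of Theorem 3.4). *Fix $c$. A mixture of $k\le n^c$ DPPs whose kernel entries are perturbed at scale $\rho$ can be learned to accuracy $\epsilon$, in parameters and in total variation, in time $\mathrm{poly}(n,1/\rho,1/w_{\min},1/\epsilon)$. Here $w_{\min}$ is the smallest weight.*

All components may be perturbations of one kernel with, say, $\rho=n^{-10}$. In that case the samples cannot be clustered. The dependence of the exponent on $c$ is unavoidable.

**Theorem 1.2** (informal statement of Theorem 3.5). *For $k=n^c$, any algorithm with this guarantee needs $\Omega((2n^2\rho)^{-c/2})$ samples.*

Our algorithm looks for statistics of a small set of items that, within every component, are uncorrelated with all low-degree functions of the other items. It finds them in the null space of one matrix of moments. They then play the role of independent views in simultaneous diagonalization (Leurgans et al., 1993).

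The device of confining some indices of a moment tensor to a small set, and of combining two disjoint such sets, is due to Ge et al. (2015). Garg et al. (2020) and Bafna et al. (2022) use related spaces of restricted partial derivatives. Least singular value bounds are known for Kronecker-type lifts of smoothed matrices (Bhaskara et al., 2024). Our matrices consist of derivatives of minors, and we bound their conditioning by a different argument, Lemma B.1.

**Organization.** Section 2 fixes notation. Section 3 gives the model, the theorems and the structure of the moments. Section 4 outlines the algorithm, and Section 5 states what each step needs and achieves. All proofs are in Appendices A to E.

## 2 Notations

**Vectors and Matrices.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_k$ for the $k$-th largest singular value, and $\mathbf e_j$ for a standard basis vector. A *kernel* is a real symmetric matrix with $0\preceq K\preceq I$. For any symmetric $K$, let $f_K(A)=\det K_A$ be its principal minor on $A$, with $f_K(\emptyset)=1$.

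**Derivatives of minors.** Let $X$ be a symmetric matrix of indeterminates. Let $\partial_{uv}$ be the derivative in the single variable $X_{uv}=X_{vu}$, and let $\partial_0$ be the identity. For $H\subseteq[n]$ put $E(H)=\{0\}\cup\{uv:u\le v\in H\}$. Then $|E(H)|\le|H|^2$ when $|H|\ge2$. For $\nu\in E(H)^s$ define

$$f_{K,\nu}(A)=(\partial_{\nu_1}\cdots\partial_{\nu_s}\det X_A)\big|_{X=K}.$$

We write $\nu=0$ for $(0,\dots,0)$. Thus $f_{K,0}=f_K$ and $f_{K,\nu}(\emptyset)=\mathbf 1[\nu=0]$. Also, $f_{K,\nu}(A)=0$ if $\nu$ involves an item outside $A$.

Let $V_s(K,H)$ be the span of the functions $f_{K,\nu}$, $\nu\in E(H)^s$, on the subsets of $H$. These spaces increase with $s$.

**Tests.** A *test* $\alpha$ is a vector indexed by a family of sets. It represents the statistic $\sum_A\alpha(A)\mathbf 1[A\subseteq Y]$. We write $\langle\alpha,g\rangle=\sum_A\alpha(A)g(A)$.

**Polynomial factors.** Constants in $O(\cdot)$ may depend on $c$. The letter $P$ denotes a bound of the form $(n/(\rho w_{\min}))^{O(1)}$. It may grow from one occurrence to the next, but never depends on the accuracy $\delta$ of the empirical moments. We write $x\approx y$ for $\|x-y\|\le P\sqrt\delta$. As usual, we work with real arithmetic and treat singular value and eigenvalue decompositions as polynomial-time primitives.

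## 3 Main results

### 3.1 Smoothed Analysis for Learning Mixtures of DPPs

A mixture has kernels $K^{(1)},\dots,K^{(k)}$ and weights $w_j\ge w_{\min}>0$ that sum to one. A sample is drawn from the DPP with kernel $K^{(j)}$ with probability $w_j$. If $D$ is diagonal with entries $\pm1$, then $K$ and $DKD$ define the same DPP.

**Definition 3.1** (Learning a mixture of DPPs). An algorithm *learns the mixture to accuracy $\epsilon$* if it outputs kernels $\widehat K^{(j)}$ and weights $\widehat w_j$ with the following property. After relabeling, there are diagonal sign matrices $D_j$ such that $|\widehat w_j-w_j|\le\epsilon$ and $\|\widehat K^{(j)}-D_jK^{(j)}D_j\|_F\le\epsilon$ for all $j$.

We use the bounded-density form of smoothed analysis (Beier and Vöcking, 2006).

**Definition 3.2** ($\rho$-smooth matrices). Let $0<\rho\le1$. Random symmetric matrices $K^{(1)},\dots,K^{(k)}$ are *$\rho$-smooth* if all their entries on and above the diagonal are independent, lie in $[-1,1]$, and have densities at most $1/\rho$.

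**Remark 3.3.** Let an adversary choose kernels $\overline K^{(j)}$, and let $\rho\le1/(2n)$. Put

$$K^{(j)}=(1-2n\rho)\overline K^{(j)}+n\rho I+E_j,$$

where the $E_j$ are symmetric with independent entries uniform in $[-\rho,\rho]$. These matrices are $\rho$-smooth. Since $\|E_j\|\le n\rho$, they are always kernels, and they lie within $2n\rho$ of the adversary's choice.

**Theorem 3.4** (Main theorem). *For every integer $c\ge1$ there are constants $n_0,C$ and an algorithm with the following guarantee. Let $n\ge n_0$ and $k\le n^c$, and let $K^{(1)},\dots,K^{(k)}$ be $\rho$-smooth. With probability at least $1-n^{-c}$ over these matrices, the following holds whenever they are kernels.*

*For all weights $w_j\ge w_{\min}$ and all $\epsilon,\eta\in(0,1/2)$, the algorithm, given $k,\rho,w_{\min},\epsilon,\eta$ and samples, succeeds with probability at least $1-\eta$. On success it learns the mixture to accuracy $\epsilon$, and its output is within $\epsilon$ of the mixture in total variation. Its running time and sample size are at most*

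$$\left(\frac{n}{\rho\,w_{\min}\,\epsilon}\right)^{C}\log\frac1\eta .$$

*It uses only the inclusion probabilities of sets whose size is at most linear in $c$.*

The order of the moments is optimal up to a constant factor. Indeed, there are fewer than $n^c$ sets of size less than $c$, and their inclusion probabilities cannot determine $n^c$ weights. The weights in Theorem 3.4 may be chosen after the kernels, and in this setting we have a lower bound.

**Theorem 3.5** (Lower bound). *Let $c\ge2$, $n\ge3$, $k=n^c$ and $\rho\le1/(4n^2)$. Take $\overline K^{(j)}=I/2$ in Remark 3.3. For every outcome of the perturbation, an algorithm that learns to accuracy $1/(5k)$ with probability $2/3$, for all weights $w_j\ge1/(2k)$, needs at least $\frac23(2n^2\rho)^{-c/2}$ samples.*

### 3.2 Moment Structure of Mixtures of DPPs

Write $f_j=f_{K^{(j)}}$ and $f_{j,\nu}=f_{K^{(j)},\nu}$. The moments of the mixture are

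$$m(A)=\Pr[A\subseteq Y]=\sum_j w_jf_j(A).$$

Adding an item to a set acts on its minor as a first-order differential operator. So a few outside items, however they are chosen, interact with a set $H$ only through a space of dimension polynomial in $|H|$.

**Lemma 3.6.**

*(a) If $b\notin S$ and $A\subseteq S$, then $\det X_{A\cup\{b\}}=\mathcal L_{b,S}\det X_A$, where*

$$\mathcal L_{b,S}=X_{bb}-\sum_{u\le v\in S}X_{bu}X_{bv}\,\partial_{uv}.$$

*(b) Let $K$ have entries in $[-1,1]$, and let $B\cap H=\emptyset$ and $|B|\le s$. There are numbers $\gamma_\nu$ with $\gamma_0=f_K(B)$ and $\sum_\nu|\gamma_\nu|\le(1+2sn^2)^s$ such that*

$$f_K(A\cup B)=\sum_{\nu\in E(H)^s}\gamma_\nu f_{K,\nu}(A)\qquad\text{for all }A\subseteq H.$$

*(c) If $K'_H-K_H$ has rank at most $r$, then $V_s(K',H)\subseteq V_{s+r}(K,H)$.*

Fix a constant order $s$. For a test $\alpha$ on subsets of $H$, define its *signature* and its *defect* by

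$$\operatorname{sig}(\alpha)=(\langle\alpha,f_j\rangle)_{j\in[k]},\qquad \operatorname{def}(\alpha)=\max_{j}\ \max_{\nu\in E(H)^s\setminus\{0\}}|\langle\alpha,f_{j,\nu}\rangle|.$$

By part (b), every $B$ that is disjoint from $H$ and has size at most $s$ satisfies

$$\big|\langle\alpha,f_j(\cdot\cup B)\rangle-\operatorname{sig}(\alpha)_j\,f_j(B)\big|\le P\operatorname{def}(\alpha).\tag{1}$$

We call a test *clean* if its defect is zero. Within each component, a clean test factors out of low-order moments as an independent variable would.

## 4 Algorithm Outline for Learning Mixtures of DPPs

Fix a prime $q\in[n^{1/6},2n^{1/6}]$. For a constant $s\ge24c$, put $p=128s$. A *layout of order $s$* consists of the following disjoint sets of items:

- two sets $H,H'$, each of size $pq$;
- blocks $G_1,\dots,G_s$, each of size $q^3(2pq+s)^2$.

Let $\mathcal A$ and $\mathcal A'$ be the families of subsets of $H$ and of $H'$ that have size at most $p$. Let $\mathcal B$ be the family of sets consisting of one item from each block.

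A layout uses $O(n^{5/6})$ items. For $n\ge n_0$ we can therefore fix five disjoint layouts that avoid item $1$, with $q>p$ in each. Layouts $1,\dots,4$ have order $24c$, and layout $0$ has order $s_0=128\cdot24c+1$.

The input consists of estimates $\widehat m(A)$ with $|\widehat m(A)-m(A)|\le\delta$ for all $|A|\le129s_0$.

**Step 1. Finding clean tests.** In each layout, form

$$\widehat\Phi=(\widehat m(A\cup B))_{B\in\mathcal B,\,A\in\mathcal A},\qquad \widehat\Phi'=(\widehat m(A\cup B))_{B\in\mathcal B,\,A\in\mathcal A'},\qquad \widehat\Gamma=[\widehat\Phi,\,-\widehat\Phi'].$$

(a) Let the columns of $U$ be an orthonormal basis for the span of the eigenvectors of $\widehat\Gamma^\top\widehat\Gamma$ with eigenvalue at most $\delta$. Let $U_H$ consist of the rows of $U$ indexed by $\mathcal A$.

(b) Let $U_\star$ hold the top $k$ right singular vectors of $\widehat\Phi U_H$. Output the columns of $U_HU_\star$. In layout $\ell$, call them $\alpha^\ell_1,\dots,\alpha^\ell_k$.

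**Step 2. Separating the components.** For each $\ell\in\{1,\dots,4\}$, form the $k\times k$ matrices

$$Q_S(a,b)=\sum_{A,A'}\alpha^0_a(A)\,\alpha^\ell_b(A')\,\widehat m(A\cup A'\cup S),\qquad S\in\{\emptyset,\{1\}\}.$$

Let $x_1,\dots,x_k$ be unit eigenvectors of $Q_\emptyset^{-1}Q_{\{1\}}$, in increasing order of eigenvalue. Put $\zeta_j=\sum_bx_j(b)\alpha^\ell_b$. For each $S$ of size at most $24c$ that avoids the set $H$ of layout $\ell$, let

$$\widehat f_j(S)=\frac{\langle\zeta_j,\widehat m(\cdot\cup S)\rangle}{\langle\zeta_j,\widehat m\rangle}.$$

If several layouts apply to $S$, use any of them.

**Step 3. Recovering the parameters.** Reconstruct each kernel from its estimated minors of size at most three. Then fit the weights by least squares.

## 5 Implementing the Steps

Each step works under a deterministic condition with a parameter $\kappa$. The correctness lemmas show that smooth matrices satisfy these conditions. The stability lemmas bound the effect of errors in the moments. In the stability lemmas we assume that $\kappa\le P$ and that $\delta\le1/P$ is sufficiently small.

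**Step 1: Finding clean tests.** We need enough clean tests to exist, and we need the moments to reveal when a test is not clean.

**Condition 5.1** (Deterministic condition for Step 1). In each layout the following hold.

(a) For every $j$ there are clean tests $\alpha_j\in\mathbb R^{\mathcal A}$ and $\alpha'_j\in\mathbb R^{\mathcal A'}$ with signature $\mathbf e_j$ and norm at most $\kappa$.

(b) For every $j$ and $\nu\in E(H)^s$ there is $\beta_{j,\nu}\in\mathbb R^{\mathcal B}$ of norm at most $\kappa$ such that

$$\sum_{B\in\mathcal B}\beta_{j,\nu}(B)f_i(A\cup B)=\mathbf 1[i=j]\,f_{j,\nu}(A)\qquad\text{for all }i\in[k],\ A\subseteq H\cup H'.$$

With exact moments, part (a) puts each pair $(\alpha_j,\alpha'_j)$ in the null space computed by Step 1. Part (b) shows that the null space contains only pairs whose first test is clean. The reason is that a test on $H'$ cannot imitate a derivative in the entries indexed by $H$.

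**Lemma 5.2** (Correctness). *For $\rho$-smooth matrices, Condition 5.1 holds with $\kappa=(n/\rho)^{O(1)}$ with probability $1-O(n^{-2c})$.*

This is the main technical statement. Each component contributes a subspace whose dimension can far exceed the number of random entries that define it. We must keep this subspace away from the span of the others. To do so, we construct many dependent copies of the component that can be told apart from each other. Only a few of them can be close to a fixed subspace, and all of them have the same law.

**Lemma 5.3** (Stability). *Under Condition 5.1, Step 1 outputs $k$ tests in each layout, each with norm at most $1$ and defect at most $P\sqrt\delta$. The matrix $\Theta_\ell$ whose columns are their signatures satisfies $\sigma_k(\Theta_\ell)\ge1/P$.*

The proof needs no spectral gap in $\widehat\Gamma$.

**Step 2: Separating the components.** The tests from layout $0$ factor out of products with the tests from layout $\ell$. Those in turn factor out of products with item $1$. This gives three views that are effectively independent.

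**Condition 5.4** (Deterministic condition for Steps 2 and 3). We have $|K^{(i)}_{11}-K^{(j)}_{11}|\ge1/\kappa$ for all $i\ne j$, and $|K^{(j)}_{1a}|\ge1/\kappa$ for all $j$ and all $a\ne1$.

**Lemma 5.5** (Correctness). *For $\rho$-smooth matrices, Condition 5.4 holds with $\kappa=n^{5c}/\rho$ with probability $1-O(n^{-3c})$.*

**Lemma 5.6** (Stability). *Assume Conditions 5.1 and 5.4, and label the components in increasing order of $K^{(j)}_{11}$. Then every estimate in Step 2 satisfies $\widehat f_j(S)\approx f_j(S)$.*

**Step 3: Recovering the parameters.** A set of at most three items avoids one of layouts $1,\dots,4$, so Step 2 estimates its minor. For a single kernel $K$ with minors $f$, we have

$$K_{aa}=f(\{a\}),\qquad K_{ab}^2=f(\{a\})f(\{b\})-f(\{a,b\}),\tag{2}$$

$$2K_{1a}K_{1b}K_{ab}=f(\{1,a,b\})-K_{11}K_{aa}K_{bb}+K_{11}K_{ab}^2+K_{aa}K_{1b}^2+K_{bb}K_{1a}^2.\tag{3}$$

We choose the signs so that $K_{1a}>0$ for all $a\ne1$. We then obtain the diagonal and the first row from (2), and the other entries from (3). This is the dense case of the reconstruction in Rising et al. (2015) and Urschel et al. (2017).

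For the weights, we solve $\sum_j\widehat w_j\widehat f_j(B)=\widehat m(B)$ by least squares, with $B$ ranging over the family $\mathcal B$ of layout $1$. Finally, we clip the eigenvalues of each matrix to $[0,1]$ and project $\widehat w$ onto the probability simplex.

**Lemma 5.7** (Stability). *Under Conditions 5.1 and 5.4, Step 3 learns the mixture to accuracy $P\sqrt\delta$.*

## 6 Conclusion

Smoothed mixtures of polynomially many DPPs can be learned in polynomial time, although no two items are conditionally independent. The result is asymptotic. We have not optimized the constants, and both $n_0$ and $C$ are very large.

Theorem 3.5 leaves room for an exponent that is linear in $c$, and it would be interesting to attain it. Our model perturbs every entry, so it also leaves open the case of kernels constrained to have low rank.

## Appendix A. Moment Structures

*Proof of Lemma 3.6.* (a) Expanding along row and column $b$ gives

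$$\det X_{A\cup\{b\}}=X_{bb}\det X_A-\sum_{u,v\in A}X_{bu}X_{bv}\operatorname{adj}(X_A)_{uv}.$$

For $u,v\in A$, the derivative $\partial_{uv}\det X_A$ equals $\operatorname{adj}(X_A)_{uu}$ if $u=v$, and $2\operatorname{adj}(X_A)_{uv}$ otherwise. It vanishes if $u$ or $v$ lies outside $A$. The formula follows.

(b) We show by induction on $|B|$ that

$$\det X_{A\cup B}=\sum_{\nu\in E(H)^{|B|}}\gamma_\nu(X)\,\partial_{\nu_1}\cdots\partial_{\nu_{|B|}}\det X_A .$$

Here the $\gamma_\nu$ are polynomials of degree at most $2|B|$. They depend neither on $A$ nor on the variables in $X_H$.

To add an item $b$, apply $\mathcal L_{b,H\cup B}$. A derivative $\partial_{uv}$ with $u,v\in H$ acts only on the determinant factor. Every other derivative acts only on $\gamma_\nu$. The coefficients of $\mathcal L_{b,H\cup B}$ do not involve $X_H$, so the form is preserved. At each step, the sum of the absolute values of all polynomial coefficients grows by a factor of at most $1+2sn^2$.

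Now pad each $\nu$ with zeros and set $X=K$. Taking $A=\emptyset$ shows that $\gamma_0=f_K(B)$.

(c) Work with matrices indexed by $H$, and let $N=K'-K$. The polynomial $\tau\mapsto\det(X+\tau N)_A$ has degree at most $r$. Taylor's formula therefore gives

$$\det(X+N)_A=\sum_{i=0}^r\frac1{i!}\Big(\sum_{u\le v}N_{uv}\partial_{uv}\Big)^i\det X_A .$$

Differentiate this identity at most $s$ times and set $X=K$. ∎

## Appendix B. Step 1: Finding Clean Tests

### B.1 A resampling lemma

**Lemma B.1.** *Let $Z\subseteq\mathbb R^N$ be a fixed subspace of dimension at most $d$, and let $T$ be a fixed matrix. Let $M_1,\dots,M_L$ be identically distributed random matrices with $N$ rows, with arbitrary dependence. Suppose that with probability at least $1-\eta$ there are matrices $\Lambda_i$ such that*

$$\|\Lambda_i\|\le\kappa,\qquad\Lambda_iM_{i'}=\mathbf 1[i=i']\,T\quad\text{for all }i,i'.$$

*Then with probability at least $1-\eta-d/L$ there is a matrix $\Lambda$ such that $\Lambda Z=\{0\}$, $\Lambda M_1=T$ and $\|\Lambda\|\le2\kappa L$.*

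*Proof.* Let $\Pi$ be the orthogonal projection onto $Z^\perp$. Call $i$ *bad* if there is a vector $x_i$ with $\|Tx_i\|=1$ and $\|\Pi M_ix_i\|<1/(2\kappa L)$.

Suppose that the $\Lambda_i$ exist. For each bad $i$, put $a_i=\Lambda_i^\top Tx_i$ and $z_i=(I-\Pi)M_ix_i\in Z$. Then $\|a_i\|\le\kappa$ and $\langle a_i,M_{i'}x_{i'}\rangle=\mathbf 1[i=i']$. So the matrix $(\langle a_i,z_{i'}\rangle)$, indexed by the bad indices, differs from the identity by at most $1/(2L)$ in each entry. It is therefore invertible. Hence the $z_i$ are linearly independent, and at most $d$ indices are bad.

The expected number of bad indices is thus at most $d+\eta L$. Whether $i$ is bad depends only on $M_i$, so index $1$ is bad with probability at most $d/L+\eta$.

If index $1$ is not bad, then $\|Tx\|\le2\kappa L\|\Pi M_1x\|$ for all $x$. The map $\Pi M_1x\mapsto Tx$ is then well defined and has norm at most $2\kappa L$. Extend it by zero on the orthogonal complement of its domain, and compose it with $\Pi$. ∎

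### B.2 Separating two matrices of constant size

**Lemma B.2.** *Let $r\ge1$ and $p=32r$, and write $V(K)=V_r(K,[p])$. There are a nonzero polynomial $\Delta$ in the entries of two symmetric $p\times p$ matrices and a constant $C_r$, both depending only on $r$, with the following property. If $K,K'$ have entries in $[-1,1]$ and $\Delta(K,K')\ne0$, then some test $\alpha$ on the subsets of $[p]$ satisfies*

$$\|\alpha\|\le\frac{C_r}{|\Delta(K,K')|},\qquad\langle\alpha,v\rangle=0\ \text{ for }v\in V(K),\qquad\langle\alpha,v\rangle=v(\emptyset)\ \text{ for }v\in V(K').$$

*Proof.* Let $R$ be the maximum of $\dim V(K)$ over all real symmetric $K$. We first find two matrices whose spaces have dimension $R$ and intersect trivially.

*1. Dimension.* Encode a function $v$ by the multi-affine polynomial $g_v(z)=\sum_Av(A)\prod_{a\notin A}z_a$. Differentiating the expansion of $\det(X+\operatorname{diag}z)$ shows that $f_{K,\nu}$ is encoded by

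$$(\partial_{\nu_1}\cdots\partial_{\nu_r}\det)(K+\operatorname{diag}z).\tag{4}$$

This is a linear combination of minors of $K+\operatorname{diag}z$ with at most $r$ rows and $r$ columns deleted. Hence

$$R\le\Big(\sum_{i\le r}\binom pi\Big)^2\le(32e)^{2r}<2^{13r}.$$

Put $u=\lfloor\log_2R\rfloor$, so that $2u<p$.

*2. Symmetries.* We use three symmetries of principal minors (compare Holtz and Sturmfels, 2007). Each preserves $\dim V(K)$.

- By (4), replacing $K$ by $K+\operatorname{diag}x$ replaces each encoding $g(z)$ by $g(z+x)$.
- By homogeneity, for $\tau\ne0$ the space $V(\tau K)$ consists of the functions $A\mapsto\tau^{|A|}v(A)$ with $v\in V(K)$.
- If $K$ is invertible, $V(K^{-1})$ consists of the functions $A\mapsto v([p]\setminus A)$ with $v\in V(K)$.

For the third, differentiate Jacobi's identity $\det X_A=\det X\cdot\det(X^{-1})_{[p]\setminus A}$ at $X=K^{-1}$. The product and chain rules give one inclusion, since the coefficients they produce do not depend on $A$. Exchanging $K$ and $K^{-1}$ gives the other.

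*3. Order of vanishing.* Choose $K_0$ with $\dim V(K_0)=R$, and let $g_1,\dots,g_R$ encode a basis. We use the classical argument with generalized Wronskians.

For $\mu\in\mathbb N^p$, let $h_\mu=(\partial_z^\mu g_1,\dots,\partial_z^\mu g_R)$. Order the indices by the graded lexicographic order. Call $\mu$ *new* if $h_\mu$ is not in the span of the earlier rows over the field $\mathbb R(z)$. The rows have rank $R$ already at $z=0$, so exactly $R$ indices are new.

If $\mu$ is not new, differentiating its linear relation in $z_a$ shows that $\mu+\mathbf e_a$ is not new. So the new indices are closed downward. They lie in $\{0,1\}^p$, because the $g_i$ are multi-affine. Each new $\mu$ therefore satisfies $2^{|\mu|}\le R$, that is, $|\mu|\le u$.

The determinant of the $R$ new rows is a nonzero polynomial. Choose $x$ at which it does not vanish and for which $K_1=K_0+\operatorname{diag}x$ is invertible. Every nonzero combination of the $g_i$ then has a nonzero derivative of order at most $u$ at $x$. By the symmetries:

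- every nonzero $v\in V(K_1)$ is nonzero on some set of size at least $p-u$;
- every nonzero $v\in V(K_1^{-1})$ is nonzero on some set of size at most $u$.

*4. Trivial intersection.* Call these two kinds of sets *large* and *small*. By compactness there is $\theta>0$ such that unit vectors of $V(K_1)$ have norm at least $\theta$ on the large sets, and unit vectors of $V(K_1^{-1})$ have norm at least $\theta$ on the small sets.

Let $v\in V(K_1^{-1})$ be a unit vector and let $0<\tau<1$. The function $\tau^{|A|}v(A)$ has norm at least $\theta\tau^u$, and its norm on the large sets is at most $\tau^{p-u}$. If $\tau^{p-2u}<\theta^2$, it cannot belong to $V(K_1)$. For such $\tau$ we have $V(\tau K_1^{-1})\cap V(K_1)=\{0\}$.

*5. The polynomial.* At $(K,K')=(\tau K_1^{-1},K_1)$, choose $R$ columns $f_{K,\nu}$, $R$ columns $f_{K',\nu}$ and $2R$ rows $A$ that form an invertible matrix. Let $\Delta(K,K')$ be the determinant with these same indices, viewed as a polynomial in $K$ and $K'$.

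Wherever $\Delta\ne0$, the chosen columns are bases of $V(K)$ and $V(K')$, because $R$ is the maximum dimension. Prescribe the values $0$ and $v(\emptyset)$ on these two bases, and solve for $\alpha$ supported on the chosen rows. Cramer's rule gives the norm bound. ∎

### B.3 Proof of Lemma 5.2

Fix a layout and a component $j$. Write $K=K^{(j)}$, and condition on the other components. We apply Lemma B.1 twice, each time with $L=q^{3s}$ and $d\le k(2pq)^{2s}$. Since $s\ge24c$ and $q\ge n^{1/6}$,

$$d/L=O(kq^{-s})=O(n^{-3c}).\tag{5}$$

The auxiliary copies of $K$ below need not be kernels.

**Part (a).** We treat $H$; the argument for $H'$ is the same. Let

$$M(K)=(f_{K,\nu}(A))_{A\in\mathcal A,\ \nu\in E(H)^s}.$$

Let $T$ be the row vector $(\mathbf 1[\nu=0])_\nu$. Let $Z$ be the sum of the column spaces of $M(K^{(i)})$ over $i\ne j$. A row vector $\Lambda$ with $\Lambda Z=\{0\}$ and $\Lambda M(K)=T$ is exactly a clean test with signature $\mathbf e_j$.

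*The copies.* We use the design of Nisan and Wigderson (1994). Identify $H$ with $[p]\times\mathbb F_q$. For each polynomial $\varphi$ over $\mathbb F_q$ of degree less than $3s$, let $J_\varphi=\{(a,\varphi(a)):a\in[p]\}$. These are $q^{3s}$ sets of size $p$, and any two share fewer than $3s$ items.

Let $K'$ be an independent copy of $K$. Obtain $K^\varphi$ from $K$ by replacing its principal submatrix on $J_\varphi$ with that of $K'$. Each $K^\varphi$ has the law of $K$.

*Telling them apart.* Apply Lemma B.2 with $r=4s$ to the pair $(K_{J_\varphi},K'_{J_\varphi})$. The polynomial $\Delta$ is fixed and has a constant number of variables. By Lemma E.1 and a union bound, with probability at least $1-n^{-3c}$ we have $|\Delta(K_{J_\varphi},K'_{J_\varphi})|\ge(\rho/n)^{O(1)}$ for every $\varphi$. This yields tests $\alpha_\varphi$ of norm $(n/\rho)^{O(1)}$ on the subsets of $J_\varphi$. Extend them by zero to $\mathcal A$.

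Consider the restriction of $f_{K^\psi,\nu}$ to the subsets of $J_\varphi$. It is zero if $\nu$ involves an item outside $J_\varphi$, and in every case it lies in $V_s(K^\psi,J_\varphi)$.

- If $\psi=\varphi$, this space is contained in $V_{4s}(K',J_\varphi)$. Hence $\langle\alpha_\varphi,f_{K^\varphi,\nu}\rangle=\mathbf 1[\nu=0]$.
- If $\psi\ne\varphi$, the restriction of $K^\psi-K$ to $J_\varphi$ has rank less than $3s$. By Lemma 3.6(c), the space is contained in $V_{4s}(K,J_\varphi)$. Hence $\langle\alpha_\varphi,f_{K^\psi,\nu}\rangle=0$.

Thus $\alpha_\varphi^\top M(K^\psi)=\mathbf 1[\varphi=\psi]\,T$. Lemma B.1 and (5) give the required test with probability $1-O(n^{-3c})$.

**Part (b).** Let $H^*=H\cup H'$, and condition also on $K_{H^*}$. This time let

$$M(K)=(f_K(A\cup B))_{B\in\mathcal B,\ A\subseteq H^*},\qquad T=(f_{K,\nu}(A))_{\nu\in E(H)^s,\ A\subseteq H^*}.$$

The conditioning fixes $T$. Let $Z$ be the sum of the column spaces of $M(K^{(i)})$ over $i\ne j$. By Lemma 3.6(b), each of these matrices has rank at most $(2pq)^{2s}$. The rows of a matrix $\Lambda$ with $\Lambda Z=\{0\}$ and $\Lambda M(K)=T$ are the required vectors $\beta_{j,\nu}$.

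*The copies.* Say that block $i$ *owns* the entries $K_{bb}$ and $K_{bu}$ with $b\in G_i$ and $u\in H^*\cup G_1\cup\dots\cup G_{i-1}$. Different blocks own different entries. These entries and $K_{H^*}$ determine $M(K)$.

For each block, draw $q^3$ independent versions of its entries. For $x\in[q^3]^s$, let $K^x$ use version $x_i$ in block $i$. Each $M(K^x)$ has the conditional law of $M(K)$.

*One block.* Fix $i$ and items $b_1\in G_1,\dots,b_{i-1}\in G_{i-1}$. Put $S=H^*\cup\{b_1,\dots,b_{i-1}\}$. For $b\in G_i$, let $\mathcal L^y_{b,S}$ be the operator $\mathcal L_{b,S}$ with its coefficients evaluated at version $y$ of block $i$.

List the coefficients of these operators, over all $y$, in a row vector $\psi_b$. Its length is $N=q^3|E(S)|\le|G_i|$. Let $\Psi$ be the square matrix formed by the rows of the first $N$ items of $G_i$.

The rows of $\Psi$ are independent. Condition on all rows but $\psi_b$, and let $a$ be a unit vector orthogonal to them. Up to sign, the coordinates of $\psi_b$ are monomials in independent variables, and none of them divides another. One of these monomials has a coefficient of absolute value at least $N^{-1/2}$ in $\langle a,\psi_b\rangle$. Fixing all variables other than its own one or two leaves that coefficient unchanged. By Lemma E.1,

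$$\Pr\big[|\langle a,\psi_b\rangle|\le\xi\big]=O\big(\rho^{-2}(\xi\sqrt n)^{1/2}\big).$$

There are at most $sn^s$ choices of $i,b_1,\dots,b_{i-1},b$. Take $\xi=(\rho/n)^{O(1)}$ small enough. Then with probability at least $1-n^{-3c}$, every row of every such $\Psi$ is at distance at least $\xi$ from the span of the other rows. The columns of $\Psi^{-1}$ have norms equal to the reciprocals of these distances, so $\|\Psi^{-1}\|\le\sqrt n/\xi$.

Assume this event, and fix $x\in[q^3]^s$ and $\nu\in E(H)^s$. We can solve for a vector $\lambda_i(\cdot\mid b_1,\dots,b_{i-1})\in\mathbb R^{G_i}$, of norm at most $\sqrt n/\xi$, such that

$$\sum_{b\in G_i}\lambda_i(b\mid b_1,\dots,b_{i-1})\,\mathcal L^y_{b,S}=\mathbf 1[y=x_i]\,\partial_{\nu_i}\qquad\text{for all }y.\tag{6}$$

*All blocks.* Let $\mathcal D$ be any product of derivatives in the variables of $X_H$. It commutes with $\mathcal L_{b,S}$, whose coefficients do not involve those variables. For $A\subseteq H^*$ and any $x'$, Lemma 3.6(a) and (6) give

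$$\sum_{b_i}\lambda_i(b_i\mid b_1,\dots,b_{i-1})\,\big(\mathcal D\det X_{A\cup\{b_1,\dots,b_i\}}\big)(K^{x'})=\mathbf 1[x'_i=x_i]\,\big(\partial_{\nu_i}\mathcal D\det X_{A\cup\{b_1,\dots,b_{i-1}\}}\big)(K^{x'}).$$

Define $\Lambda_x(\nu,\{b_1,\dots,b_s\})=\prod_i\lambda_i(b_i\mid b_1,\dots,b_{i-1})$. Summing over $b_s$, then over $b_{s-1}$, and so on, we obtain

$$\Lambda_xM(K^{x'})=\mathbf 1[x=x']\,T,\qquad\|\Lambda_x\|\le(n/\rho)^{O(1)}.$$

Lemma B.1 and (5) give part (b) for component $j$ with probability $1-O(n^{-3c})$.

A union bound over the $k$ components and the five layouts completes the proof. ∎

### B.4 Proof of Lemma 5.3

Let $\Phi,\Phi',\Gamma$ be the matrices of Step 1 formed from exact moments. They have polynomial size, so each is within $P\delta$ of its estimate. Put $F=(f_j(B))_{B\in\mathcal B,\,j\in[k]}$ and $W=\operatorname{diag}(w)$. Condition 5.1(b) with $\nu=0$ and $A=\emptyset$ provides a left inverse of $F$. Hence

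$$\sigma_k(F)\ge1/P.\tag{7}$$

*Every test found is nearly clean.* Let $(\alpha,\alpha')$ be a unit vector in the range of $U$. Then $\|\Gamma(\alpha,\alpha')\|\le P\sqrt\delta$. If $\nu\in E(H)^s$ is nonzero, then $f_{j,\nu}$ vanishes on the subsets of $H'$. Condition 5.1(b) therefore gives

$$\beta_{j,\nu}^\top\,\Gamma(\alpha,\alpha')=w_j\langle\alpha,f_{j,\nu}\rangle .$$

It follows that $\operatorname{def}(\alpha)\le P\sqrt\delta$. This applies to the columns of $U_H$ and of $U_HU_\star$, all of which have norm at most $1$. Let the columns of $\Theta$ be the signatures of the columns of $U_H$. By (1),

$$\widehat\Phi U_H\approx FW\Theta.\tag{8}$$

*Every component is represented.* Let $z_j=(\alpha_j,\alpha'_j)$ be the pair from Condition 5.1(a). By (1), we have $\Phi\alpha_j=FW\mathbf e_j=\Phi'\alpha'_j$. So $\Gamma z_j=0$ and $\|\widehat\Gamma z_j\|\le P\delta$.

By the definition of $U$, the component of $z_j$ orthogonal to its range has norm at most $P\delta/\sqrt\delta$. Hence $U_HU^\top z_j\approx\alpha_j$, and so

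$$\Theta\,U^\top[z_1,\dots,z_k]\approx I_k.$$

Since $\|[z_1,\dots,z_k]\|\le P$, we get $\sigma_k(\Theta)\ge1/P$. In particular, $U$ has at least $k$ columns.

By (7) and (8), we now have $\sigma_k(\widehat\Phi U_HU_\star)=\sigma_k(\widehat\Phi U_H)\ge1/P$. Using (8) again gives $\sigma_k(FW\Theta U_\star)\ge1/P$. Since $\|FW\|\le P$, the signature matrix $\Theta U_\star$ of the output satisfies $\sigma_k(\Theta U_\star)\ge1/P$. ∎

## Appendix C. Steps 2 and 3: Recovering the Components

*Proof of Lemma 5.5.* There are at most $k^2+kn$ inequalities. By independence and the density bound, each fails with probability at most $2/(\kappa\rho)=2n^{-5c}$. ∎

*Proof of Lemma 5.6.* Fix $\ell\in\{1,\dots,4\}$. In the definition of $Q_S$, the set $A'\cup S$ avoids layout $0$ and has size at most $128\cdot24c+1=s_0$. Apply (1) first to $\alpha^0_a$ with $B=A'\cup S$, and then to $\alpha^\ell_b$ with $B=S$. By Lemma 5.3,

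$$Q_\emptyset\approx\Theta_0^\top W\Theta_\ell,\qquad Q_{\{1\}}\approx\Theta_0^\top W\Omega\,\Theta_\ell,\qquad\text{where }\Omega=\operatorname{diag}(K^{(1)}_{11},\dots,K^{(k)}_{11}).$$

The matrices $\Theta_0,W,\Theta_\ell$ and their inverses have norm at most $P$. Therefore

$$Q_\emptyset^{-1}Q_{\{1\}}=\Theta_\ell^{-1}(\Omega+\Xi)\Theta_\ell$$

for a real matrix $\Xi\approx0$.

By Condition 5.4, the Gershgorin discs of $\Omega+\Xi$ are disjoint. Each contains exactly one eigenvalue, which must be real. The $j$-th smallest eigenvalue thus satisfies $\lambda_j\approx K^{(j)}_{11}$. In particular, all four layouts use the same labeling.

Let $y=\Theta_\ell x_j$, which is the signature of $\zeta_j$. Then $1/P\le\|y\|\le P$ and $(\Omega-\lambda_jI)y=-\Xi y$. Condition 5.4 gives $y_i\approx0$ for $i\ne j$, and hence $|y_j|\ge1/P$. The defect of $\zeta_j$ is at most $P\sqrt\delta$, so (1) gives

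$$\langle\zeta_j,\widehat m(\cdot\cup S)\rangle\approx w_jy_jf_j(S).$$

Dividing by the same expression for $S=\emptyset$ proves the lemma. ∎

*Proof of Lemma 5.7.* Choose $D_j$ so that the off-diagonal entries in the first row of $D_jK^{(j)}D_j$ are positive. By Condition 5.4, the reconstruction through (2) and (3) takes square roots of, and divides by, only quantities that are at least $1/P$. By Lemma 5.6, it recovers every entry of $D_jK^{(j)}D_j$ to within $P\sqrt\delta$.

In layout $1$, the matrix $\widehat F=(\widehat f_j(B))$ satisfies $\widehat F\approx F$, and $(m(B))_{B\in\mathcal B}=Fw$. By (7), the least squares solution satisfies $\widehat w\approx w$.

The final operations are Euclidean projections onto convex sets that contain the true parameters. They do not increase the errors. ∎

## Appendix D. Proofs of the Main Theorems

*Proof of Theorem 3.4.* By Lemmas 5.2 and 5.5, both conditions hold with $\kappa=(n/\rho)^{O(1)}$, except with probability $O(n^{-2c})$. This is at most $n^{-c}$ for $n\ge n_0$. The conditions do not involve the weights.

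Put $\epsilon'=(\epsilon/(6nk))^2$. Choose $\delta=(\rho w_{\min}\epsilon/n)^{O(1)}$ so small that the stability lemmas apply and Lemma 5.7 gives accuracy $\epsilon'$. By Lemma E.2, the total variation error is then at most $k\epsilon'+3n\sqrt{\epsilon'}\le\epsilon$.

The algorithm needs $n^{O(1)}$ moments, each of which is the probability of an event. By Hoeffding's inequality, $O(\delta^{-2}\log(n/\eta))$ samples estimate all of them to within $\delta$ with probability $1-\eta$. All matrices formed by the algorithm have size $n^{O(1)}$. ∎

For the lower bound we use the inclusion–exclusion formula

$$\Pr\nolimits_K[Y=S]=(-1)^{n-|S|}\det(K-I_{\bar S}),\tag{9}$$

where $I_{\bar S}$ is the diagonal matrix that indicates the complement of $S$.

*Proof of Theorem 3.5.* Here $K^{(j)}=I/2+E_j$. By (9), component $j$ gives the set $S$ probability $2^{-n}\det(I+2D_SE_j)$, where $D_S=I-2I_{\bar S}$.

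The part of this determinant of degree $i$ in $E_j$ has absolute value at most $\binom ni(2n\rho)^i\le(2n^2\rho)^i$. Put $u=\lfloor c/2\rfloor$. Since $2n^2\rho\le1/2$, the terms of degree greater than $u$ total at most $2(2n^2\rho)^{c/2}$ in absolute value.

The number of monomials of degree at most $u$ in the entries of a symmetric matrix is at most $(1+\binom{n+1}2)^u<n^{2u}\le k$. So there is $x\in\mathbb R^k$ with $\|x\|_\infty=1/(2k)$ such that $\sum_jx_jg(E_j)=0$ for every such monomial $g$. In particular, $\sum_jx_j=0$.

Consider the weights $w_j=1/k$ and $w'_j=1/k+x_j$. All of them are at least $1/(2k)$. The terms of degree at most $u$ cancel in the difference of the two mixtures, and $\|x\|_1\le1/2$. So their total variation distance is at most $\frac12(2n^2\rho)^{c/2}$.

A learner with accuracy $1/(5k)$ distinguishes the two mixtures, by checking whether all its weights are within $1/(5k)$ of $1/k$. To do so with probability $2/3$ from $N$ samples requires $N\cdot\frac12(2n^2\rho)^{c/2}\ge1/3$. ∎

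## Appendix E. Auxiliary Lemmas

We use the following theorem of Carbery and Wright (2001). There is an absolute constant $C_0$ such that, for every log-concave probability measure $\mu$ and every nonzero polynomial $g$ of degree at most $d$,

$$\mu\{|g|\le\xi\}\le C_0\,d\,\big(\xi/\|g\|_{L^2(\mu)}\big)^{1/d}.$$

**Lemma E.1.** *Let $g$ be a polynomial of degree at most $d$ in $r$ variables, with a coefficient of absolute value at least $a$. Suppose the variables are independent, lie in $[-1,1]$, and have densities at most $1/\rho$. Then $\Pr[|g|\le\xi]\le C_{d,r}\,\rho^{-r}(\xi/a)^{1/d}$.*

*Proof.* Let $\mu$ be uniform on $[-1,1]^r$. The joint law of the variables is at most $(2/\rho)^r\mu$. By equivalence of norms in finite dimension, $\|g\|_{L^2(\mu)}\ge a/C'_{d,r}$. Now apply the theorem above. ∎

**Lemma E.2.** *If two kernels satisfy $\|K-K'\|_F\le\epsilon\le1/4$, then their DPPs are within $3n\sqrt\epsilon$ in total variation.*

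*Proof.* Fix an event, and let $\pi(K)$ be its probability, extended to a polynomial by (9). For a unit vector $v$, the function $\tau\mapsto\pi(K+\tau vv^\top)$ is affine. It lies in $[0,1]$ whenever its argument is a kernel. If this happens on an interval of length $\lambda$, its slope is at most $1/\lambda$ in absolute value.

Let $\theta=\sqrt\epsilon$ and $K_\theta=(1-2\theta)K+\theta I$. We can pass from $K$ to $K_\theta$ by moving one eigenvalue at a time, each by at most $\theta$. Each eigenvalue may range over all of $[0,1]$, so $|\pi(K)-\pi(K_\theta)|\le n\theta$. The same holds for $K'$.

On the segment from $K_\theta$ to $K'_\theta$, all eigenvalues lie in $[\theta,1-\theta]$. Every rank-one slope there is at most $1/(2\theta)$. Expanding $K'_\theta-K_\theta$ in its eigenvectors gives $|\pi(K_\theta)-\pi(K'_\theta)|\le n\epsilon/(2\theta)$. The three bounds sum to at most $3n\sqrt\epsilon$. ∎
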